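\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\tg}[1]{\mathsf{#1}}
\newcommand{\fn}[1]{\mathit{#1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Let}{\kw{let}\ }
\newcommand{\In}{\ \kw{in}\ }
\newcommand{\Zero}{\tg{Zero}}
\newcommand{\idiv}{\mathbin{\mathrm{div}}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}}

\title{Strict, Purely Functional Reverse-mode\\ Automatic Differentiation with Constant Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
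\maketitle

\begin{abstract}
Huot and Shaikhha gave a purely functional reverse-mode differentiation of an array language with overhead $4\cdot 3^p$, where $p$ is the nesting depth of array operations. Later transformations for richer languages have constant overhead, but they use mutation, and their pure versions lose a logarithmic factor. We remove both losses. For a strict language with closures, recursion, conditionals and nested immutable arrays, we give a source transformation that computes a gradient in time $K(T+S)$. Here $T$ is the running time of the program, $S$ is the size of its input, and $K$ is an absolute constant. The generated code has linear size and uses neither mutation nor laziness. It is correct at every input on which the program terminates without testing the sign of zero. We assume unit-cost variable access and indexing, and one linear-time primitive on integer arrays, which groups positions by key. For the original language of Huot and Shaikhha, a second transformation achieves a bound of the same form with first-order code that needs neither indexing nor grouping.
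\end{abstract}

\section{Introduction}

Gradient-based optimization relies on the cheap gradient principle: all the partial derivatives of a function $\RR^N\to\RR$ together cost at most a constant times one evaluation \cite{BS,GW}. The algorithm behind the principle, reverse-mode automatic differentiation (AD), keeps one accumulator for each variable and updates it in place. A purely functional program cannot do this, and it is natural to ask how much it has to pay.

Huot and Shaikhha \cite{HS} study this question for a first-order language with pairs, arrays, $\kw{map2}$ and $\kw{reduce}$. Their main complexity theorem bounds the cost of the gradient by $4\cdot3^p$ times the cost of the program, where $p$ is the nesting depth of array operations. Smeding and V\'ak\'ar \cite{ECHAD,Dual} obtain a constant that is the same for all programs, in richer languages. Both of their algorithms have a pure version with logarithmic overhead, and both remove the logarithm by switching to mutable arrays. Table~\ref{tab} summarizes these results.

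We show that immutable arrays are enough, given a bulk operation that groups integers by key. We need no references, no linear types with in-place update, and no lazy evaluation.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Overhead & Mutation & Source language\\
\midrule
Huot, Shaikhha \cite{HS} & $4\cdot3^p$ & no & $\kw{map2}$, $\kw{reduce}$\\
Radul et al.\ \cite{YOLO} & constant & no & straight-line, first-order\\
Schenck et al.\ \cite{Futhark} & depth of scopes & yes & arrays, conditionals, loops\\
Efficient CHAD \cite{ECHAD} & logarithmic & no & conditionals; extensions\\
 & constant & yes & \quad to arrays and closures\\
Dual numbers \cite{Kraw,Dual} & logarithmic & no & closures, conditionals\\
 & constant & yes & \\
\midrule
Theorem~\ref{thm:main} (uses $\kw{group}$) & constant & no & arrays, conditionals, closures, recursion\\
Theorem~\ref{thm:static} & constant & no & $\kw{map2}$, $\kw{reduce}$\\
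\bottomrule
\end{tabular}
\caption{Cost guarantees for functional reverse-mode AD, each in the cost model of its paper. ``Constant'' means independent of both the program and the input.}
\label{tab}
\end{table}

\subsection{Examples}

\begin{example}[Nested array operations]
Let $e_0$ be a scalar term, and put
\[e_{p+1}=\kw{reduce}\ {+}\ 0\ (\kw{map2}\ (x,y.\ x*y*e_p)\ A\ A).\]
The rule of \cite{HS} for $\kw{map2}$ differentiates the body three times: for $x$, for $y$, and for the free variables. The gradient of $e_p$ therefore contains $3^p$ copies of the gradient code for $e_0$. Our transformations traverse each execution of the body backwards once.
\end{example}

\begin{example}[Conditionals]\label{ex:if}
Consider $n$ consecutive bindings
\[\Let y_j=\kw{if}\ c_j\ \kw{then}\ y_{j-1}*y_{j-1}\ \kw{else}\ e_j,\]
where each $e_j$ mentions $k$ earlier variables. If all the tests succeed, the run costs $O(n)$. A backward pass in which each conditional returns a tuple of adjoints for its free variables costs $\Omega(nk)$. Keeping the adjoints in a balanced tree instead makes each access logarithmic. Our first transformation costs $O(n)$, plus the size of the input.
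\end{example}

\subsection{Contributions}

Section~\ref{sec:macro} defines a strict, pure language $\Lang$. It expresses closures, recursion, conditionals and nested arrays with indexing, and it has the integer primitive $\kw{group}$. Variable access and indexing have unit cost. An input is \emph{ground} if it contains no function. We write $|e|$ and $|u|$ for the numbers of nodes of a term and of an input.

\begin{theorem}\label{thm:main}
There are an absolute constant $K$ and a transformation $e\mapsto\nabla e$ from programs of $\Lang$ to programs of $\Lang$, with $|\nabla e|\le K|e|$, that has the following property. Whenever $e$ returns a real number on a ground input $u$, the program $\nabla e$ terminates on $u$, and
\[\cost(\nabla e,u)\le K\,(\cost(e,u)+|u|).\]
If no sign test in the run of $e$ on $u$ has argument $0$, then $\nabla e$ returns the gradient of $e$ at $u$.
\end{theorem}

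\begin{theorem}\label{thm:static}
There is an absolute constant $K'$ with the following property. Let $\Gamma\vdash e:\RR$ be a term of the source language of \cite{HS}, with any nesting depth. Its gradient is computed, at every input $u$, by a first-order term of cost at most $K'(\mathrm{Cost}(e)+|u|)$. This term uses only bindings, tuples, scalar operations, and maps, reductions, scans and shifts on arrays whose entries may be tuples or arrays. Here $\mathrm{Cost}$ is the sum of the four counters in the cost model of \cite{HS}.
\end{theorem}

The term $|u|$ does not appear in the bound of \cite{HS}. It cannot be avoided when every component of the gradient is written out: the program $x_1$ has cost $1$ in a context of any length. In Theorem~\ref{thm:main} it disappears if the gradient is left in sparse form. We do not optimize the constants, so we claim no numerical improvement on $4\cdot3^p$ for small $p$.

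The paper is organized as follows.
\begin{itemize}
\item We reduce differentiation to running a sequence of updates on a memory whose size is bounded by the size of the program (Section~\ref{sec:macro}).
\item We run such a sequence in linear time without mutation (Section~\ref{sec:engine}). This is the main new step.
\item We prove the cost bound (Section~\ref{sec:complexity}) and the correctness statement (Section~\ref{sec:correct}) of Theorem~\ref{thm:main}.
\item We prove Theorem~\ref{thm:static} by a separate, static construction (Section~\ref{sec:static}).
\end{itemize}

\section{Reverse-mode Automatic Differentiation without mutation}

\subsection{Sources of inefficiency}

Reverse mode runs a program and then visits its operations in the opposite order. At an operation $z=f(x,y)$, it adds multiples of the adjoint, or \emph{cotangent}, of $z$ to those of $x$ and $y$. Three things can make a pure version slow.

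\para{Issue 1} Recomputing the body of an array operation multiplies the cost at every level of nesting.

\para{Issue 2} Reading one entry of a large structure is cheap, but the corresponding dense cotangent is as large as the structure.

\para{Issue 3} Reading a variable is cheap, but its transpose is a write to one of many accumulators. Under conditionals, the accumulators that will be written are not known at compile time (Example~\ref{ex:if}).

\subsection{Insights}

Issue 1 is solved by recording a trace. Issue 2 is solved by sparse cotangents and an amortized analysis, which we take from \cite{ECHAD}. The logarithm in the pure algorithm of \cite{ECHAD} comes from Issue 3, and we deal with it as follows.

\para{Insight 1} After the forward pass, all the addresses that the backward pass will touch are known. We can match each read with the preceding write by integer computations alone. What remains is a circuit in which each node reads two earlier nodes.

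\para{Insight 2} With sparse cotangents, a function call needs accumulators only for its own variables. So the circuits can be kept no larger than the program text, up to a constant factor, however long the run is.

\para{Insight 3} A circuit with $r$ nodes can be cut into blocks of about $\sqrt{\log r}$ nodes. There are so few possible wirings of a block that we can include straight-line code for each of them. Inside a block, values are passed through ordinary variables. Between blocks, they are passed through an immutable structure that is extended rarely enough to be cheap.

\section{Pure reverse-mode differentiation}\label{sec:macro}

\subsection{Language}

The source and the target are the same untyped call-by-value language $\Lang$. Its values are reals, integers, closed functions, and immutable arrays of values. Its terms are
\[
\begin{array}{rcll}
e&::=&x\mid c\mid \Let x=e\In e\mid\kw{if}\ x\ \kw{then}\ e\ \kw{else}\ e&\text{variables, constants, control}\\
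&\mid&\fn{op}_1\,x\mid x\ \fn{op}_2\ y\mid\delta(x)\mid\delta(x,y)&\text{real and discrete operations}\\
&\mid&[x_0,\dots,x_{n-1}]\mid x[y]\mid\kw{scan}\ y\ z\ (i,s.\,e)&\text{arrays}\\
&\mid&\kw{fun}\ x\to e\mid x\ y&\text{functions}
\end{array}
\]
Constants are reals or integers, and $\kw{if}$ tests whether an integer is nonzero. In $\kw{fun}\ x\to e$, only $x$ may be free in $e$. Bound variables are assumed distinct. A \emph{program} is a term with one free variable, its input. Several inputs are packed into an array.

As in \cite{HS}, the real operations are smooth and total, they include $+$ and $*$, and their partial derivatives are again operations. The discrete operations $\delta$ are:
\begin{itemize}
\item integer arithmetic ($+,-,\times,\idiv,\bmod$) and comparisons;
\item the length of an array, and an integer code for the kind of a value;
\item the \emph{sign test}, which returns $1$ on a positive real and $0$ on other reals;
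\item $\kw{group}(n,A)$, where $A$ is an array of integers in $\{0,\dots,n-1\}$. It returns an array of $n$ arrays, of which the $j$th lists the positions $i$ with $A[i]=j$ in increasing order.
\end{itemize}
The last of these is a counting sort. It is a pure function, and it never handles a real number.

If $y$ is an integer $n\ge0$, then $\kw{scan}\ y\ z\ (i,s.\,e)$ returns $[s_1,\dots,s_n]$, where $s_0=z$ and $s_{j+1}$ is the value of $e$ with $i=j$ and $s=s_j$. The body may use every variable in scope. It has no access to the array being built, other than through $s$.

\subsection{Cost model and derived forms}

Evaluating a construct costs $1$, plus the cost of the subterms that it evaluates. For an application, this includes the body of the function. An array literal of length $n$ and a scan with $n$ iterations each cost a further $n$. The operation $\kw{group}(n,A)$ costs a further $n+\mathrm{length}(A)$. Values are shared, so passing an array costs $1$. We write $\cost(e,u)$ for the total cost of the program $e$ on the input $u$.

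The usual constructs are definable with constant-factor overhead, and we use them freely.
\begin{itemize}
\item Compound operands are named by $\kw{let}$. Tuples, tagged unions and list cells are short arrays.
\item A function that captures $y_1,\dots,y_n$ is the array $[\kw{fun}\ w\to e,y_1,\dots,y_n]$, and calling $f$ on $a$ is $f[0]\ [f,a]$. The body finds its argument at $w[1]$, its own closure at $w[0]$, and $y_j$ at $w[0][j]$. This gives higher-order functions and general recursion, with the usual cost $O(1+n)$ for creating a closure.
\item $\kw{build}\ n\ (i.\,e)$ is a scan that ignores its state. Then $\kw{map2}$ is a $\kw{build}$ that indexes two arrays, and $\kw{reduce}$ is the last state of a scan. A list of length $n$ is converted to an array, and back, at cost $O(1+n)$.
\end{itemize}
In particular, the source language of \cite{HS} embeds in $\Lang$. The embedding adds $O(1)$ to each construct and each iteration. In the model of \cite{HS}, each iteration is charged at least one unit, and each construct either is charged at least one unit or evaluates at least two subterms. So the embedding multiplies costs by at most a constant, apart from $O(|u|)$ for unpacking the input.

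Throughout the paper, $O(\cdot)$ hides absolute constants only.

\subsection{Cotangents and traces}

Cotangents are trees:
\[c::=\Zero\mid\tg{Num}\ r\mid\tg{At}(j,c)\mid c\oplus c.\]
The symbol $\oplus$ is a constructor, so it costs $O(1)$. The tree $\tg{At}(j,c)$ stands for the cotangent $c$ placed at entry $j$ of an array. The \emph{top layer} of $c$ consists of the nodes reached from the root by descending through $\oplus$ nodes only. Let $\sigma(c)$ be its number of nodes. We use two functions on cotangents.
\begin{itemize}
\item $\fn{total}(c)$ adds up the numbers in the $\tg{Num}$ nodes of the top layer. It costs $O(\sigma(c))$.
\item $\fn{split}(n,c)$ collects the nodes $\tg{At}(j,c')$ of the top layer and applies $\kw{group}$ to their indices. It returns $[c_0,\dots,c_{n-1}]$, where $c_j=\Zero\oplus c'\oplus c''\oplus\cdots$ joins the children of the nodes with index $j$. It costs $O(\sigma(c)+n)$.
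\end{itemize}

A \emph{memory} $M$ is an array of cotangents. An \emph{update} is a triple $(p,q,\tau)$ of two distinct addresses and a tag. It replaces the pair $(M[p],M[q])$ by $\fn{step}(\tau,M[p],M[q])$, as defined in Figure~\ref{fig:step}. A \emph{trace} is a sequence of updates, to be run from left to right. It is stored as a binary tree, so that the empty trace $\varepsilon$ and concatenation $t\cdot t'$ cost $O(1)$.

A tag $\tg{Call}\ t$ contains a further trace, which we call \emph{nested}. We write $\ell(t)$ for the number of updates in $t$ and $m(t)$ for one plus its largest address, in both cases ignoring nested traces. We define $\fn{back}(t,c)$ to be the content of cell $0$ after running $t$ on the memory $[\Zero,c,\Zero,\dots,\Zero]$ of length $m(t)$. For now this is only a specification. Section~\ref{sec:engine} implements it in $\Lang$.

\begin{figure}[h]
\[
\begin{array}{l|l|l}
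\tau&\text{arguments}&\text{result of }\fn{step}\\\hline
\tg{Drop}&(c,d)&(\Zero,\ d)\\
\tg{Add}&(c,d)&(\Zero,\ d\oplus c)\\
\tg{Get}\ j&(c,d)&(\Zero,\ d\oplus\tg{At}(j,c))\\
\tg{Lin}\ a&(c,d)&(\tg{Num}\ r,\ d\oplus\tg{Num}(a*r)),\quad r=\fn{total}(c)\\
\tg{Split}\ n&(c,d)&(c_{n-1}\oplus(\cdots\oplus(c_0\oplus\Zero)),\ d),\quad[c_0,\dots,c_{n-1}]=\fn{split}(n,c)\\
\tg{Pop}&(c\oplus c',d)&(c',\ d\oplus c)\\
\tg{Call}\ t&(c,d)&(\Zero,\ d\oplus\fn{back}(t,c))
\end{array}
\]
\caption{The effect of an update. $\tg{Split}$ and $\tg{Pop}$ use $\oplus$ as a list constructor.}
\label{fig:step}
\end{figure}

\subsection{Macro for the forward pass}

Let $k\ge1$, and let $\Gamma$ assign distinct addresses below $k$ to the variables in scope. We write $\bar x$ for $\Gamma(x)$. The term $\D_{\Gamma,k}(e)$ of Figure~\ref{fig:macro} returns the value of $e$ together with a trace. That trace takes a cotangent for the result from cell $k$ and distributes it to the cells of the variables. All addresses are integer literals, and $|\D_{\Gamma,k}(e)|=O(|e|)$.

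\begin{figure}[h]
\small
\[
\begin{array}{rcl}
\D(x)&=&[x,\ (k,\bar x,\tg{Add})]\\
\D(e)&=&[e,\ (k,0,\tg{Drop})]\qquad\text{if $e$ is a constant or a discrete operation}\\
\D(\kw{fun}\ x\to e)&=&[\kw{fun}\ x\to\D_{x\mapsto0,1}(e),\ (k,0,\tg{Drop})]\\
\D(x\ y)&=&\Let[v,t]=x\ y\In[v,\ (k,\bar y,\tg{Call}\ t)]\\
\D(\fn{op}_1\,x)&=&[\fn{op}_1\,x,\ (k,\bar x,\tg{Lin}\ \partial\fn{op}_1(x))\cdot(k,0,\tg{Drop})]\\
\D(x\ \fn{op}_2\ y)&=&[x\ \fn{op}_2\ y,\ (k,\bar x,\tg{Lin}\ \partial_1\fn{op}_2(x,y))\cdot(k,\bar y,\tg{Lin}\ \partial_2\fn{op}_2(x,y))\cdot(k,0,\tg{Drop})]\\
\D(x[y])&=&[x[y],\ (k,\bar x,\tg{Get}\ y)]\\
\D([x_0,\dots,x_{n-1}])&=&[[x_0,\dots,x_{n-1}],\ (k,0,\tg{Split}\ n)\cdot(k,\bar x_{n-1},\tg{Pop})\cdots(k,\bar x_0,\tg{Pop})]\\
\D(\kw{if}\ x\ \kw{then}\ e_1\ \kw{else}\ e_2)&=&\kw{if}\ x\ \kw{then}\ \D(e_1)\ \kw{else}\ \D(e_2)\\
\D(\Let x=e_1\In e_2)&=&\Let[x,t_1]=\D(e_1)\In\Let[v,t_2]=\D_{\Gamma[x\mapsto k],k+1}(e_2)\In\\
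&&[v,\ (k,k+1,\tg{Add})\cdot t_2\cdot t_1]\\
\D(\kw{scan}\ y\ z\ (i,s.\,e))&=&\Let B=\kw{scan}\ y\ [z,\varepsilon]\ \big(i,w.\ \Let s=w[0]\In\\
&&\qquad\Let[v,t]=\D_{\Gamma[i\mapsto k+1,\,s\mapsto k+2],k+3}(e)\In\\
&&\qquad[v,\ (k+2,k+3,\tg{Add})\cdot(k,k+3,\tg{Pop})\cdot t\cdot w[1]]\big)\In\\
&&\Let t'=\kw{if}\ y=0\ \kw{then}\ \varepsilon\ \kw{else}\ B[y-1][1]\In\\
&&[\kw{build}\ y\ (j.\,B[j][0]),\ (k,0,\tg{Split}\ y)\cdot t'\cdot(k+2,\bar z,\tg{Add})\cdot(k+1,0,\tg{Drop})]
\end{array}
\]
\caption{The forward pass. We write $\D$ for $\D_{\Gamma,k}$. Auxiliary variables are fresh.}
\label{fig:macro}
\end{figure}

For a value $v$, let $v^*$ be the result of replacing each function $\kw{fun}\ x\to e$ in $v$ by $\kw{fun}\ x\to\D_{x\mapsto0,1}(e)$. Ground values are unchanged.

\begin{lemma}[Forward pass]\label{lem:fwd}
Suppose that $e$ evaluates to $v$ at cost $T$ in an environment $\eta$. Then $\D_{\Gamma,k}(e)$ evaluates in $\eta^*$ to a pair $[v^*,t]$ at cost $O(T)$. Moreover:
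\begin{enumerate}
\item the trees of $t$ and of all traces nested in it have $O(T)$ nodes in total, and the parameters of their $\tg{Split}$ tags sum to at most $T$;
\item the largest address in $t$ is at least $k$, and at most both $k+\ell(t)$ and $k+3|e|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the evaluation. Each clause evaluates the translations of exactly the subterms that the original construct evaluates. It adds $O(1)$ work and $O(1)$ trace nodes, or $O(1+n)$ for a literal or scan of length $n$, which the original also pays for. The trace of each subevaluation occurs exactly once in $t$. This gives the value, the cost and (1).

For (2), a conditional inherits the bounds from the chosen branch, and every other clause has an update with address $k$. Only two clauses use larger addresses. The clause for $\kw{let}$ raises $k$ by $1$ and adds one update. The clause for $\kw{scan}$ raises $k$ by $3$ and adds at least three updates.
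\end{proof}

\section{Running a trace without mutation}\label{sec:engine}

Nothing in Sections~\ref{sec:app}--\ref{sec:mem} depends on what the cells contain or on what $\fn{step}$ computes.

\subsection{Append-only sequences}\label{sec:app}

We start with a variant of the logarithmic method of Bentley and Saxe \cite{BeSa}.

\begin{lemma}\label{lem:append}
After preprocessing of cost $O(r)$, sequences of length at most $r$ can be represented in $\Lang$ so that reading an entry costs $O(1)$, and $j$ successive appends to the empty sequence cost $O(j\log(j+1))$ in total.
\end{lemma}

\begin{proof}
The preprocessing tabulates $\lfloor\log_2d\rfloor$ for $1\le d\le r$ with a scan.

A sequence $a_0,\dots,a_{j-1}$ is represented by $j$ and a directory. The directory has an entry for each $h\ge0$ with $2^h\le j$. Put $j_h=2^h\lfloor j/2^h\rfloor$ and $o_h=\max(0,j_h-2^{h+1})$. Entry $h$ holds $o_h$ and the array $[a_{o_h},\dots,a_{j_h-1}]$.

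To read $a_i$, look up $h=\lfloor\log_2(j-i)\rfloor$. Then
\[j_h-2^{h+1}\le j-2^{h+1}<i\le j-2^h<j_h,\]
so $a_i$ is in entry $h$, at position $i-o_h$.

To append $a_j$, build a new directory. If $2^h$ does not divide $j+1$, then $(j+1)_h=j_h$ and entry $h$ is shared with the old directory. Otherwise, rebuild it from $a_j$ and at most $2^{h+1}$ reads of the old sequence. Over $j$ appends, entry $h$ is rebuilt $\lfloor j/2^h\rfloor$ times, at total cost $O(j)$. There are $O(\log(j+1))$ values of $h$, which also bounds the cost of forming each directory.
\end{proof}

\subsection{Kernels and circuits}

Fix an integer $b\ge2$. A \emph{pattern} of length $n$, where $1\le n\le b$, is a sequence $\pi=(\pi_j,\pi'_j)_{j<n}$ with $\pi_j,\pi'_j\in\{-1,\dots,j-1\}$. Its \emph{kernel} is the closed function
\[
\begin{array}{l}
\kw{fun}\ [h,o]\to\Let y_{-1}=0\In\\
\qquad\Let y_0=h(o,\ y_{\pi_0},\ y_{\pi'_0})\In\cdots\\
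\qquad\Let y_{n-1}=h(o+n-1,\ y_{\pi_{n-1}},\ y_{\pi'_{n-1}})\In[y_0,\dots,y_{n-1}].
\end{array}
\]
The subscripts are resolved when the code is generated, so each $y_{\pi_j}$ is an ordinary variable. The kernel has size $O(n)$, and it runs at cost $O(n)$ apart from its $n$ calls to $h$.

The \emph{index} of $\pi$ is the number whose $2n$ digits in base $b$ are the $\pi_j+1$ and $\pi'_j+1$. Let $\fn{Tab}_b$ be the literal that contains, for each $n\le b$, an array of length $b^{2n}$. This array holds each kernel of length $n$ at its index, and $0$ elsewhere. The term $\fn{Tab}_b$ has size $O(b^{2b+2})$ and is evaluated at cost $O(b^{2b+1})$.

\begin{lemma}[Circuits]\label{lem:circuit}
There is a fixed function of $\Lang$ with the following behaviour. It takes $b$, the value of $\fn{Tab}_b$, a function $g$, and integer arrays $\alpha,\alpha'$ of length $r$, where $1\le r\le2^{b^2}$ and $-1\le\alpha[i],\alpha'[i]<i$. It returns $[z_0,\dots,z_{r-1}]$, where
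\[z_{-1}=0,\qquad z_i=g(i,z_{\alpha[i]},z_{\alpha'[i]}).\]
It calls $g$ once for each $i$, in increasing order, and its other costs are $O(r)$.
\end{lemma}

\begin{proof}
Cut $0,\dots,r-1$ into \emph{blocks} of $b$ consecutive nodes, the last of which may be shorter. Call $b$ consecutive blocks a \emph{page}. We process the blocks in order. The state consists of a sequence $P$ of completed pages, represented as in Lemma~\ref{lem:append}, and an array $Q$ of the completed blocks of the current page. A block is stored as the array of its values, and a page as the array of its blocks.

The value $z_i$ of a node in a completed block can be read at cost $O(1)$. Put $j=i\idiv b$. The block of $i$ is $P[j\idiv b][j\bmod b]$ if $j\idiv b$ is less than the length of $P$, and it is $Q[j\bmod b]$ otherwise. Within that block, $z_i$ is at position $i\bmod b$.

Consider the block $o,\dots,o+n-1$. Put $\pi_j=\alpha[o+j]-o$ if $\alpha[o+j]\ge o$, and $\pi_j=-1$ otherwise. Define $\pi'_j$ from $\alpha'$ in the same way. Compute the index of this pattern by Horner's rule and fetch its kernel, at cost $O(n)$. Next form the closure
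\[h(i,y,y')=g(i,\hat y,\hat y').\]
Here $\hat y$ is $z_{\alpha[i]}$, read from the state, if $0\le\alpha[i]<o$, and $\hat y=y$ otherwise. The value $\hat y'$ is defined likewise from $\alpha'$ and $y'$. This closure captures $O(1)$ variables, and a call costs $O(1)$ apart from $g$. Apply the kernel to $[h,o]$. By induction on $j$, its variable $y_j$ is bound to $z_{o+j}$. So it returns the values of the block, at cost $O(n)$ apart from $g$.

Form the new $Q$ by copying the old one and adding this block. If it now has $b$ blocks, append it to $P$ and continue with an empty $Q$. The copy costs $O(1)$ for the first block. For a later block it costs $O(b)$, which we charge to the preceding block, a full one. So all the copies cost $O(r)$.

Suppose that $j\ge1$ pages are appended to $P$. There are then at least two blocks, so $r>b$, and $jb^2\le b\lceil r/b\rceil\le2r$. Also $\log_2(j+1)\le\log_2(r+1)\le b^2+1$. By Lemma~\ref{lem:append}, the appends cost $O(jb^2)=O(r)$, and so does the preprocessing. A final $\kw{build}$ reads all the values at cost $O(r)$.
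\end{proof}

\subsection{Memories}\label{sec:mem}

\begin{proposition}\label{prop:mem}
There is a fixed function of $\Lang$ with the following behaviour. It takes $b$, the value of $\fn{Tab}_b$, a function $\fn{step}$, a memory of length $m\le2^{b^2}$, and an array of $n$ updates with addresses below $m$. It returns the memory obtained by running the updates in order. It makes exactly the calls to $\fn{step}$ that this run makes, with the same arguments, and its other costs are $O(n+m)$.
\end{proposition}

\begin{proof}
Cut the updates into $\lceil n/m\rceil$ \emph{rounds} of at most $m$ updates each. It suffices to perform a round at cost $O(m)$, apart from $\fn{step}$.

Let the round consist of the updates $(p_i,q_i,\tau_i)$ for $i<r$, where $1\le r\le m$, and let it start from the memory $M$. Its $2r$ \emph{accesses} have the addresses $A[2i]=p_i$ and $A[2i+1]=q_i$. Let $\fn{prev}[a]$ be the largest $a'<a$ with $A[a']=A[a]$, or $-1$ if there is none.

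We compute $\fn{prev}$ at cost $O(m)$ as follows. Put $G=\kw{group}(m,A)$. Concatenate the rows of $G$, by way of a list, into an array $E$. This is a permutation of $0,\dots,2r-1$, sorted first by address and then by time. Row $a$ of $\kw{group}(2r,E)$ has a single entry, which is the position $j$ of $a$ in $E$. Then $\fn{prev}[a]=E[j-1]$ if $j>0$ and $A[E[j-1]]=A[a]$, and $\fn{prev}[a]=-1$ otherwise.

Put $\alpha[i]=\lfloor\fn{prev}[2i]/2\rfloor$ and $\alpha'[i]=\lfloor\fn{prev}[2i+1]/2\rfloor$. Both are at least $-1$. Both are less than $i$, the second because $p_i\ne q_i$. Define $g(i,y,y')=\fn{step}(\tau_i,c,d)$, where
\[
c=\begin{cases}M[p_i]&\text{if }\fn{prev}[2i]=-1,\\ y[\fn{prev}[2i]\bmod2]&\text{otherwise,}\end{cases}
\qquad
d=\begin{cases}M[q_i]&\text{if }\fn{prev}[2i+1]=-1,\\ y'[\fn{prev}[2i+1]\bmod2]&\text{otherwise.}\end{cases}
\]
Apply Lemma~\ref{lem:circuit}. A cell holds the value written by the latest access to it, or its initial value if there has been none. So, by induction on $i$, the values $c$ and $d$ are those that update $i$ reads, and $z_i$ is the pair that it writes.

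Finally, build the new memory. Cell $j$ is $M[j]$ if $G[j]$ is empty. Otherwise it is $z_{a\idiv2}[a\bmod2]$, where $a$ is the last entry of $G[j]$.
\end{proof}

\subsection{The gradient program}\label{sec:grad}

We implement $\fn{back}(t,c)$ by flattening the tree $t$ into an array, computing $m(t)$, building the initial memory, and applying Proposition~\ref{prop:mem}. The functions $\fn{back}$ and $\fn{step}$ are mutually recursive, and they share one pair $b,\fn{Tab}_b$.

We also need a function $\fn{dense}(u,c)$, which lays out a cotangent in the shape of a ground value $u$. It returns $\fn{total}(c)$ if $u$ is a real, and $0$ if $u$ is an integer. If $u$ is an array of length $n$, it computes $[c_0,\dots,c_{n-1}]=\fn{split}(n,c)$ and builds the array of the values $\fn{dense}(u[j],c_j)$.

Let $e$ be a program with input variable $x$. Let $b_e$ be the least integer $b\ge2$ with $2^{b^2}\ge3|e|+2$. The program $\nabla e$ does the following.
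\begin{enumerate}
\item It evaluates $[v,t]=\D_{x\mapsto0,1}(e)$.
\item It computes the maximum $m^*$ of $m(t')$, where $t'$ ranges over $t$ and all traces nested in it.
\item It finds the least $b\ge2$ with $m^*\le2^{b^2}$ by a chain of conditionals with one branch for each of $b=2,\dots,b_e$. The chosen branch evaluates $\fn{Tab}_b$.
\item It computes $c=\fn{back}(t,\tg{Num}\ 1)$.
\item It returns $\fn{dense}(x,c)$.
\end{enumerate}
We choose $b$ at run time so that a short run of a long program does not pay for a large table.

\section{Complexity analysis}\label{sec:complexity}

Fix a program $e$ that returns a real on a ground input $u$, and put $T=\cost(e,u)$. Let $t$ be the trace produced in step 1. We use the fact that running $t$ never gets stuck. This is proved in Section~\ref{sec:correct}, independently of the present section.

Since $u$ is ground, every function that is called comes from the text of $e$. So $t$ and each trace nested in it comes from $\D_{\Gamma,1}(e')$ for some subterm $e'$ of $e$. By Lemma~\ref{lem:fwd}, each such trace $t'$ satisfies
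\begin{equation}\label{eq:width}
2\le m(t')\le\min(\ell(t')+2,\ 3|e|+2).
\end{equation}

\subsection{Cost of the cotangents}

\begin{lemma}\label{lem:amort}
In the computation of $c=\fn{back}(t,\tg{Num}\ 1)$, all the calls to $\fn{step}$, at all levels of nesting, cost $O(T)$ in total, where a $\tg{Call}$ is not charged for the $\fn{back}$ that it invokes. Moreover, $\fn{dense}(u,c)$ costs $O(T+|u|)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:mem}, we may analyse the run in which cells are replaced one update at a time. Give cotangents the weights
\[\|\Zero\|=\|\tg{Num}\ r\|=1,\qquad\|c\oplus c'\|=1+\|c\|+\|c'\|,\qquad\|\tg{At}(j,c)\|=2+\|c\|.\]
Suppose that the top layer of $c$ has $a$ nodes of the form $\tg{At}$, and that their children have total weight $W$. Then $\|c\|=\sigma(c)+a+W$. The result of $\fn{split}(n,c)$ consists of these children, $n$ nodes $\Zero$ and $a$ nodes $\oplus$. Hence
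\begin{equation}\label{eq:split}
\textstyle\sum_j\|c_j\|=\|c\|-\sigma(c)+n.
\end{equation}

Let $\Phi$ be the total weight of the cotangents in all the memories in use. A $\tg{Call}$ is regarded as moving its first argument into the new memory. The costs of the updates, and their effects on $\Phi$, are as follows, where $c$ is the first argument.
\[
\begin{array}{l|l|l}
\text{tag}&\text{cost}&\text{increase of }\Phi\text{ is at most}\\\hline
\tg{Drop},\ \tg{Add},\ \tg{Get},\ \tg{Pop}&O(1)&4\\
\tg{Lin}&O(\sigma(c))&3-\sigma(c)\\
\tg{Split}\ n&O(\sigma(c)+n)&2n+1-\sigma(c)\\
\tg{Call}\ t'\text{, apart from running }t'&O(1)&m(t')+1
\end{array}
\]
The row for $\tg{Split}$ follows from \eqref{eq:split}. Initially $\Phi=m(t)$. By Lemma~\ref{lem:fwd}(1) and \eqref{eq:width}, the number of updates, the sum of the parameters $n$, and the sum of the numbers $m(t')$ are all $O(T)$. Since $\Phi\ge0$, the terms $\sigma(c)$ in the table sum to $O(T)$, and the final cotangent has weight $O(T)$. This proves the first claim.

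The same accounting applies to $\fn{dense}$. At a node of $u$ with $n$ children, it spends $O(1+n+\sigma)$, where $\sigma$ is the size of the top layer that it inspects. The weight still to be processed grows by at most $n-\sigma$. The numbers $n$ sum to less than $|u|$, so the total cost is $O(T+|u|)$.
\end{proof}

\subsection{Cheap gradient principle}

\begin{proposition}\label{prop:cost}
We have $|\nabla e|=O(|e|)$. Steps 1--4 of $\nabla e$ cost $O(T)$, and step 5 costs $O(T+|u|)$.
\end{proposition}

\begin{proof}
The text of $\nabla e$ consists of $\D_{x\mapsto0,1}(e)$, a fixed library, and the tables for $b\le b_e$. Since $b_e=O(\sqrt{\log(|e|+1)})$, the tables have total size $2^{O(b_e\log b_e)}=|e|^{o(1)}$. This is $O(|e|)$.

Steps 1 and 2 cost $O(T)$ by Lemma~\ref{lem:fwd}. By \eqref{eq:width}, we have $m^*\le3|e|+2$, so step 3 finds a suitable $b$. Also by \eqref{eq:width}, $m^*=O(T)$. Either $b=2$ or $m^*>2^{(b-1)^2}$. As $b^{2b+1}=O(2^{(b-1)^2})$, step 3 costs $O(m^*)=O(T)$ in both cases.

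In step 4, $\fn{back}$ is invoked once on $t$ and once on each nested trace. For each such $t'$ we have $m(t')\le2^{b^2}$, so Proposition~\ref{prop:mem} applies. Apart from $\fn{step}$, the invocation costs $O(\ell(t')+m(t'))$, plus a constant times the size of the tree of $t'$. By \eqref{eq:width} and Lemma~\ref{lem:fwd}(1), these costs sum to $O(T)$. Lemma~\ref{lem:amort} covers the calls to $\fn{step}$, and it covers step 5.
\end{proof}

The bound does not rely on unit-cost arithmetic with very long integers. Apart from the integers computed by $e$ itself or read from $u$, all those that occur in a run of $\nabla e$ are polynomially bounded in $T+|u|$. In particular, the index of a pattern is $O(T)$.

\section{Correctness}\label{sec:correct}

\subsection{Semantics of cotangents}

Suppose that $u$ has $N$ real leaves. Fix the outcomes of the sign tests to be those of the run on $u$, and let the real leaves vary. The integers, the shapes of the arrays and the control flow then stay the same. So each real $v$ computed in the run is a smooth function of the $N$ leaves. We annotate $v$ with the gradient $\dot v\in\RR^N$ of this function at $u$. The real leaves of $u$ carry the standard basis vectors, and constants carry $0$.

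For an annotated value $v$, define $\pr cv\in\RR^N$ by
\[
\begin{array}{ll}
\pr{\Zero}{v}=0,&\pr{\tg{Num}\ r}{v}=r\dot v\quad\text{if $v$ is a real},\\
\pr{c\oplus c'}{v}=\pr cv+\pr{c'}v,\qquad&\pr{\tg{At}(j,c)}{v}=\pr c{v[j]}\quad\text{if $v$ is an array with an entry $j$}.
\end{array}
\]
This is a partial function, and we say that $c$ \emph{fits} $v$ when it is defined. The following facts hold by induction on $c$, whenever $c$ fits $v$.
\begin{itemize}
\item[(F1)] If $v$ contains no real, then $\pr cv=0$. If $v$ is an integer, then $c$ fits every integer.
\item[(F2)] If $v$ is a real, then $\pr cv=\fn{total}(c)\,\dot v$.
\item[(F3)] If $v$ is an array of length $n$, then $\fn{split}(n,c)$ returns cotangents $c_j$ that fit $v[j]$, and $\sum_j\pr{c_j}{v[j]}=\pr cv$.
\end{itemize}

\subsection{Correctness theorem}

Given $\Gamma$ and an environment $\eta$ for its variables, say that a memory $M$ \emph{fits} $\eta$ if $M[\bar x]$ fits $\eta(x)$ for each $x$. In that case, put $\Sigma(M)=\sum_x\pr{M[\bar x]}{\eta(x)}$.

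\begin{lemma}\label{lem:inv}
Suppose that, within the run on $u$, a term $e'$ evaluates to $v$ in the environment $\eta$. Let $t'$ be the trace returned by $\D_{\Gamma,k}(e')$ in $\eta^*$. Let $M$ be a memory that contains all the addresses of $t'$ and fits $\eta$. Assume that $M[k]$ fits $v$, and that all cells above $k$ are $\Zero$. Then $t'$ runs on $M$ without getting stuck, and it yields a memory $M'$ such that:
\begin{enumerate}
\item $M'$ fits $\eta$, and $\Sigma(M')=\Sigma(M)+\pr{M[k]}v$;
\item all cells of $M'$ from $k$ upwards are $\Zero$;
\item the cells below $k$ that $\Gamma$ does not assign are unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the evaluation. Write $c=M[k]$. Note that $\tg{Drop}$ and $\tg{Split}$ leave their second cell unchanged.

\emph{Variables and indexing.} The cell $\bar x$ receives $c$ or $\tg{At}(\eta(y),c)$, respectively. In both cases the pairing of this cotangent with $\eta(x)$ is $\pr cv$. Cell $k$ is cleared.

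\emph{Constants, discrete operations and functions.} Here $\pr cv=0$, either by (F1) or because $\dot v=0$. The trace only clears cell $k$.

\emph{Real operations.} Put $r=\fn{total}(c)$. The $\tg{Lin}$ updates increase $\Sigma$ by $r$ times the sum, over the operands, of the partial derivative times the annotation of the operand. By the chain rule and (F2), this is $r\dot v=\pr cv$. The argument also applies if the two operands are the same variable. Then $\tg{Drop}$ clears cell $k$.

\emph{Array literals.} The $\tg{Split}$ forms the list $c_{n-1},\dots,c_0$. The $\tg{Pop}$ updates add each $c_j$ to cell $\bar x_j$ and leave $\Zero$ in cell $k$. Now apply (F3).

\emph{Conditionals.} Apply the induction hypothesis to the chosen branch.

\emph{Applications.} Let $t''$ be the trace of the body of the function. Apply the induction hypothesis to the body, with the memory $[\Zero,c,\Zero,\dots]$. It shows that $\fn{back}(t'',c)$ fits $\eta(y)$, with pairing $\pr cv$. The update adds this cotangent to cell $\bar y$ and clears cell $k$.

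\emph{Bindings.} Let $v_1$ be the value of $e_1$. The first update puts $\Zero\oplus c$ in cell $k+1$ and $\Zero$ in cell $k$. So the induction hypothesis applies to $e_2$, with $x$ at address $k$. After $t_2$, the cells above $k$ are $\Zero$, cell $k$ holds some $c_1$ that fits $v_1$, and $\Sigma+\pr{c_1}{v_1}=\Sigma(M)+\pr cv$. The induction hypothesis for $e_1$ completes this case.

\emph{Scans.} Let $s_0=\eta(z)$ and $v=[s_1,\dots,s_n]$. By (F3), the $\tg{Split}$ produces cotangents $c_j$ that fit $s_{j+1}$, for $j<n$. The trace then visits the iterations $i=n-1,\dots,0$. We claim that when $j$ iterations remain, the current memory $\tilde M$ has these properties:
\begin{itemize}
\item it fits $\eta$, and the unassigned cells below $k$ are unchanged;
\item cell $k$ is the list $c_{j-1},\dots,c_0$, cell $k+1$ fits every integer, cell $k+2$ fits $s_j$, and the higher cells are $\Zero$;
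\item $\Sigma(\tilde M)+\pr{\tilde M[k+2]}{s_j}+\sum_{l<j}\pr{c_l}{s_{l+1}}=\Sigma(M)+\pr cv$.
\end{itemize}
For $j=n$ this follows from (F3). Assume it for some $j\ge1$. The next two updates move $\tilde M[k+2]$ and $c_{j-1}$, which both fit $s_j$, into cell $k+3$. They leave $\Zero$ in cell $k+2$ and the rest of the list in cell $k$. Apply the induction hypothesis to the body with $i=j-1$ and $s=s_{j-1}$. Cell $k$ is unassigned there, so it is preserved by (3). Cell $k+1$ contributes nothing to the sum, by (F1). This gives the claim for $j-1$.

For $j=0$, cell $k$ is $\Zero$. The last two updates move cell $k+2$, which fits $\eta(z)$, to cell $\bar z$, and they clear cell $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v$ be the real returned by $e$ on $u$. Apply Lemma~\ref{lem:inv} to the whole program and the memory $[\Zero,\tg{Num}\ 1,\Zero,\dots]$. It shows that $c=\fn{back}(t,\tg{Num}\ 1)$ is defined and fits $u$, and that $\pr cu=\dot v$. By Proposition~\ref{prop:mem} and induction on the nesting of traces, the implementation of Section~\ref{sec:grad} computes this $c$. The real leaves of $u$ carry the basis vectors. So, by (F2) and (F3), $\fn{dense}(u,c)$ holds the components of $\dot v$ at the corresponding leaves.

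Now assume that no sign test in the run has argument $0$. There are finitely many tests. With the outcomes fixed, the argument of each is a continuous function of the real leaves, so all the arguments keep their signs in a neighbourhood of $u$. On that neighbourhood, the actual run coincides with the run with fixed outcomes. Hence $e$ is smooth near $u$, with gradient $\dot v$.

The bounds on size and cost are given by Proposition~\ref{prop:cost}.
\end{proof}

\section{The language without conditionals or indexing}\label{sec:static}

The source language of \cite{HS} has reals, pairs, and arrays of reals whose lengths are part of their types. Its terms are variables, constants, bindings, pairs, projections, scalar operations, $\kw{map2}$ and $\kw{reduce}$. The body of a $\kw{map2}$ may have free variables of any type. The body of a $\kw{reduce}$ has only its two real parameters. There are no array constants, so the body of a $\kw{reduce}$ involves no arrays.

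In the cost model of \cite{HS}, a variable of any type costs $1$, and constants and scalar operations cost at least $1$. A $\kw{map2}$ or $\kw{reduce}$ of length $n$ with body $e_1$ costs $n(\mathrm{Cost}(e_1)+2)$, plus the cost of its arguments. Scans and shifts have similar linear costs. We use the same rules for arrays of tuples and of arrays, which the rule for $\kw{map2}$ in \cite{HS} also needs. Forming a tuple costs a constant times its width, and a projection costs $O(1)$.

For this language all the addresses are known at compile time, so the construction of Section~\ref{sec:engine} is not needed. We use dense cotangents, and we show that the cost of passing them through nested maps forms a geometric series.

\subsection{Normal form}

First we remove the arrays of length at most $1$. An array of length $1$ becomes a real, and a $\kw{map2}$ or $\kw{reduce}$ over it becomes one inlined copy of its body. An array of length $0$ becomes a dummy real. A $\kw{map2}$ over it becomes the constant $0$, and a $\kw{reduce}$ over it becomes its initial value. For an input $A$ of length $1$, we read the entry by $\kw{reduce}\ {+}\ 0\ A$, and we write its cotangent by mapping a constant function over $A$. An empty input array is its own gradient.

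Next we remove pairs. They are never stored in arrays or returned from loop bodies, and there are no branches. So, after unpacking the input, we can evaluate all pairings and projections at compile time. We also flatten nested bindings and substitute away bindings of one name to another.

The result is a \emph{block}: a sequence of statements $\Let y=\rho$, followed by a result name of real type. Each $\rho$ is either \emph{scalar}, that is, a constant or a scalar operation on names, or one of the \emph{loops}
\[\kw{map2}\ (x,x'.\,\beta')\ A\ A',\qquad\kw{reduce}\ (x,x'.\,\beta')\ a\ A.\]
Here the body $\beta'$ is a block, and the length $n$ of the loop is at least $2$.

Give a real name size $1$, and give an array name its length as size. Let $s(\beta)$ be the total size of the names that occur free in a block $\beta$, including parameters. If $\beta$ has $q$ scalar statements, put
\[W(\beta)=1+q+\sum n\,W(\beta'),\qquad V(\beta)=\sum n\,\big(V(\beta')+s(\beta')\big).\]
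The sums range over the loop statements of $\beta$, with lengths $n$ and bodies $\beta'$. Thus $W(\beta)$ counts the executions of blocks and of scalar statements in one run of $\beta$. The number $V(\beta)$ is the sum of $s(\beta')$ over all executions of loop bodies $\beta'$. By induction on $e$, the block $\beta$ obtained from $e$ satisfies $W(\beta)\le1+\mathrm{Cost}(e)$.

\begin{lemma}\label{lem:geom}
Every block satisfies $V(\beta)+2s(\beta)\le6W(\beta)-4$.
\end{lemma}

\begin{proof}
Counting the result name and the operands gives $s(\beta)\le1+2q+\sum(2n+s(\beta'))$. Since $n\ge2$, we have $n+2\le2n$. By induction,
\begin{align*}
V(\beta)+2s(\beta)&\le2+4q+\sum\big(nV(\beta')+(n+2)s(\beta')+4n\big)\\
&\le2+4q+\sum n\big(V(\beta')+2s(\beta')+4\big)\\
&\le2+4q+6\sum nW(\beta')\ \le\ 6W(\beta)-4.\qedhere
\end{align*}
\end{proof}

\subsection{The transformation}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
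We define forward and backward code for each block, by induction.

The \emph{forward code} executes the statements and returns a \emph{record}. This is the tuple of the parameters of the block, its result, and the names bound by its own statements. A statement $y=\kw{map2}\ (x,x'.\,\beta')\ A\ A'$ is executed in two steps. First, we map the forward code of $\beta'$ over $A$ and $A'$, which gives an array $R_y$ of records. Second, we obtain $y$ by projecting the result from each record. The array $R_y$ is also stored in the record of the enclosing block.

The \emph{backward code} takes a record and a real cotangent for the result. It unpacks the record, which brings the values of the block back into scope for the nested backward code. It then visits the statements from last to first, binding a fresh name to each \emph{contribution} that it makes to a cotangent. The given cotangent is the first contribution, made to the result name. On reaching $\Let y=\rho$, the code forms $\bar y$, the sum of the contributions made to $y$. Which contributions these are is known at compile time. If there are none, $\bar y$ is a zero of the right size. It then proceeds according to $\rho$.
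\begin{itemize}
\item A scalar operation contributes $\bar y$ times the corresponding partial derivative to each operand. A constant contributes nothing.
\item For $\kw{map2}$, we map the backward code of $\beta'$ over $R_y$ and $\bar y$, which gives an array of tuples. Their components for $x$ and $x'$ form the contributions to $A$ and $A'$. For every other free name of $\beta'$, the contribution is the sum of its $n$ components, computed by a reduction with pointwise addition.
\item For $\kw{reduce}$, let $f$ be the function computed by $\beta'$. Put $a_0=a$ and $a_j=f(a_{j-1},A_j)$ for $1\le j\le n$. A left scan and a shift give $a_0,\dots,a_{n-1}$. Mapping the forward and backward code of $\beta'$, with cotangent $1$, gives
\[\lambda_j=\partial_1f(a_{j-1},A_j),\qquad\mu_j=\partial_2f(a_{j-1},A_j).\]
A right scan and a shift give the products $\lambda_{j+1}\cdots\lambda_n$. The contribution to $A_j$ is $\bar y\,\mu_j\lambda_{j+1}\cdots\lambda_n$, and the contribution to $a$ is $\bar y\,\lambda_1\cdots\lambda_n$. This follows the rule of \cite{HS}, with a term added for $a$.
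\end{itemize}
Finally, the backward code returns the tuple of the summed contributions to the parameters and to the free names.

In each case, the contributions are the transposed Jacobian of the statement applied to $\bar y$. For $\kw{map2}$ and $\kw{reduce}$, this uses the induction hypothesis for $\beta'$. By the chain rule, the backward code of a block therefore computes the gradient of its result, multiplied by the given cotangent. To get the gradient of $e$, we run the forward code and then the backward code with cotangent $1$, and we repack the result in the shape of the input.

It remains to bound the cost. Each contribution is added into a sum once, at a cost proportional to its size, and we charge this to the statement that made it. We charge the fields of a record to the statements that bind them. Each free name receives at least one contribution, which pays for its field in the returned tuple. With these charges, an execution of a block or of a scalar statement costs $O(1)$. An execution of a loop statement costs $O(n+n\,s(\beta'))$, apart from the runs of its body.

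For each original execution of the body of a $\kw{map2}$, its forward code and its backward code run once each. The body of a $\kw{reduce}$ runs a bounded number of times for each entry, and it contains no loop, so these repetitions do not compound. The total is therefore $O(W(\beta)+V(\beta))$. By Lemma~\ref{lem:geom}, this is $O(W(\beta))=O(\mathrm{Cost}(e))$. Unpacking the input and repacking the gradient, with zeros for the unused inputs, costs $O(|u|)$.
\end{proof}

\section{Discussion and future work}

\para{The grouping primitive} A language with indexing needs some operation of this kind. The gradient of $A\mapsto\sum_jw_j*A[I[j]]$ adds up the weights $w_j$ by key, so any cheap gradient principle for such a language gives a linear-time scatter-add. We do not prove that $\kw{group}$ itself is necessary. We also use it for programs that branch but never index. We do not know whether it can be avoided there while keeping the generated code small.

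\para{Unit-cost variables} A kernel keeps up to $b$ values in distinct variables and reads each of them at unit cost. The source program enjoys the same convention, as it does in \cite{HS}. Our argument depends on it.

\para{Parallelism and space} Both theorems concern sequential cost, and both transformations store the intermediate values that they need. The backward pass of Theorem~\ref{thm:main} is a sequential interpreter of traces, and we do not suggest that it is faster in practice than in-place accumulation. The code of Theorem~\ref{thm:static} turns maps into maps and reductions, so it remains suitable for an optimizing array compiler. It would be interesting to obtain code of that kind for all of $\Lang$.

\section{Related Work}

\para{Pure reverse mode} Returning a value together with a description of its backward pass goes back to Pearlmutter and Siskind \cite{PS}. Huot and Shaikhha \cite{HS} give the array language, the cost model and the bound that we start from. Radul et al.\ \cite{YOLO} prove that work is preserved for a total first-order language without conditionals or array combinators. Recent semantic work on variants \cite{LSV} treats correctness separately from optimizations such as sparse accumulation.

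\para{Constant overhead with mutation} The closest work is Efficient CHAD \cite{ECHAD}. We owe to it the criterion of one constant for all programs, the amortized analysis of sparse cotangents, the representation of array cotangents by bags of indexed entries, and the use of closure conversion. Its complexity proof is mechanized for a first-order language with sums, and the method is extended to arrays and functions. It keeps the accumulators of the variables either in a tree, with logarithmic access, or in a mutable array. The dual-numbers algorithms \cite{Kraw,Dual} face the same choice for the accumulators of all intermediate scalars. Section~\ref{sec:macro} is essentially a first-order presentation of the updates made by such an algorithm. The new part is Proposition~\ref{prop:mem}, together with the bound \eqref{eq:width} that makes it applicable. To our knowledge, a uniform constant was not previously known for a strict language with conditionals and no mutation.

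\para{Array languages} Schenck et al.\ \cite{Futhark} avoid a tape by recomputation, with overhead proportional to the depth of scopes, and they accumulate in place. Smeding et al.\ \cite{Horde} vectorize the program before differentiating it. They use gather and scatter as primitives, and they give up higher-order code and full dynamic control flow. Storing the intermediate values instead of recomputing them, as we do in Section~\ref{sec:static}, is standard \cite{GW}. What that section adds is the bound on the cost of passing dense cotangents through any number of nested maps.

\para{Purity and data structures} Tabulating all small instances is the ``Four Russians'' method \cite{ADKF}. Combining such a table with a slower structure on blocks follows the offline union-find algorithm of Gabow and Tarjan \cite{GT}. Our table holds code, because the values to be routed are reals and pointers, which cannot be packed into a word. Pippenger \cite{Pip} shows that strict pure Lisp can be slower than impure Lisp by a logarithmic factor on an online problem. This does not conflict with Proposition~\ref{prop:mem}, where the addresses are given in advance and immutable arrays are available.

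\section{Conclusion}

We have shown that the cheap gradient principle holds with one constant for all programs of a strict, pure language with closures, recursion, conditionals and arrays, given unit-cost variables and indexing and linear-time grouping of integers (\S\ref{sec:complexity}, \S\ref{sec:correct}). The accumulators of reverse mode need not be mutable, because their addresses are known in advance and their number in each call is bounded by the program text (\S\ref{sec:macro}, \S\ref{sec:engine}). For the language of Huot and Shaikhha, the factor $3^p$ can be removed using maps, reductions, scans and shifts on nested arrays alone (\S\ref{sec:static}).

\end{document}
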